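\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\title{Asymptotically Exact Bounds for Sample Means under
Moment-matching Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindsay and Basak (2000) and Portnoy (2015) studied the largest departure from the
normal c.d.f.\ that $k$ matching moments allow. The question is answered here for the
standardized mean of $N$ independent observations, each matching $k$ normal moments,
to first order as $k\to\infty$ and uniformly in $N$. The worst-case difference in
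c.d.f.'s is $(1+o(1))\,B(k^{-1}\log N)/\sqrt{kN}$, where $B$ is a continuous
non-increasing function defined by an extremal problem for logarithmic potentials. It
starts at $\sqrt{\pi}/2\approx0.886$, is strictly smaller at every positive argument,
and equals an explicit constant, about $0.660$, beyond an explicit point, about $1.35$.
The last value comes from a second result: the coarsest lattice that can carry $k$
normal moments has span $(\eta_*+o(1))/\sqrt{k}$, where $\eta_*\approx3.308$ is
determined by elliptic integrals.
\end{abstract}

\newpage

Lindsay and Basak (2000) bounded the difference between the standard normal c.d.f.\
$\Phi$ and a c.d.f.\ with the same first $k$ moments. Portnoy (2014, 2015) identified
the worst case at the origin. It comes from a distribution on the roots of a Hermite
polynomial, and the difference is asymptotic to $\sqrt{\pi/(4k)}$. (Here $k$ counts all
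moments, odd and even.) The normal approximation is usually applied to a mean, however,
and the purpose here is to find the worst case for every sample size.

Let $\F_k$ be the class of distributions with $\Ex X^j=\Ex Z^j$ for $j=1,\dots,k$, where
$Z\sim\mathcal N(0,1)$. Put
\[
\Delta(k,N)=\sup\ \sup_x\left|P\left\{\frac{X_1+\dots+X_N}{\sqrt N}\le x\right\}
-\Phi(x)\right|,
\]
the first supremum being over independent $X_i$ with distributions in $\F_k$. Theorem
\ref{means} states that, as $k\to\infty$ and uniformly in $N\ge1$,
\begin{equation}\label{main}
\Delta(k,N)=\frac{1+o(1)}{T(k^{-1}\log N)}\,\sqrt{\frac{\pi}{2kN}}\,,
\end{equation}
for a function $T$ that rises from $T(0)=\sqrt2$ to a final value $\tau_*\approx1.900$.

Lattices enter through a theorem of Esseen (1956). For a fixed distribution in $\F_k$,
$k\ge3$, the error multiplied by $\sqrt N$ tends to $h/\sqrt{8\pi}$, where $h$ is the
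maximal lattice span ($h=0$ in the non-lattice case). One therefore has to know which
lattices carry a member of $\F_k$. This is a case of a question that Portnoy (2014)
leaves open, namely when the moment equations on a given domain are solved by
probabilities. Near the origin the Hermite roots are almost equally spaced, at distance
$\pi\sqrt{2/k}\approx4.443/\sqrt k$, which suggests an answer. That answer is wrong: by
Theorem \ref{lattice} the critical span is about $3.308/\sqrt k$. For spans between these
two values, a member of $\F_k$ can be exponentially close to the lattice but cannot lie
on it. Such a distribution acts like a lattice distribution until $N$ is exponentially
large, and this explains the form of \eqref{main}.

An upper bound of order $(kN)^{-1/2}$ follows from a Taylor expansion and Esseen's
smoothing inequality, so the content of \eqref{main} is the function $T$. For the
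corresponding extremal problem with only a third absolute moment prescribed, see Esseen
(1956) and He and Cheng (2026). Moment matching on a grid is studied by Tanaka and Toda
(2015) and, at low orders, in the construction of lattice Boltzmann models (Shan, 2010).
For binomial moments, Boppana, H{\aa}stad, Lee and Viola (2019) find the critical span up
to constant factors, and Peled, Yadin and Yehudayoff (2011) use polynomials that are
non-negative only on a lattice. The proofs below use the constrained equilibrium measures
of Rakhmanov (1996) and Dragnev and Saff (1997), with a second level of constraint to
measure nearness to the lattice. The explicit measure in the proof of Theorem \ref{Tfun}
is that of Douglas and Kazakov (1993). Their phase transition corresponds to the span
$\pi/\sqrt{2k}$ and is not the one found here.

\bigskip

The first lemma disposes of frequencies below $\sqrt{2k}$. Its proof follows the usual
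error analysis of Krylov approximations to an exponential (compare Hochbruck and Lubich,
1997).

\begin{lemma}\label{low}
For $0<\tau<\sqrt2$ there is $\lambda>0$ such that, for large $k$, the characteristic
function $f$ of any member of $\F_k$ satisfies $|f(t)-e^{-t^2/2}|\le e^{-\lambda k}$ for
$|t|\le\tau\sqrt k$.
\end{lemma}

\begin{proof}
Let $n=\lfloor k/2\rfloor$, $a_j=e^{-s^2/2}(is)^j/j!$ and $P_s(x)=\sum_{j<n}a_jHe_j(x)$.
The recursion $xHe_j=He_{j+1}+jHe_{j-1}$ gives
\[
\partial_sP_s-ixP_s=i\,(n\,a_nHe_{n-1}-a_{n-1}He_n).
\]
Since $2n$ moments are matched, the mean square modulus of the right side is
$n(\pi_n+\pi_{n-1})$, where $\pi_j=e^{-s^2}s^{2j}/j!$. For $s^2\le\tau^2k/4$ the ratio
$s^2/(n-1)$ is bounded away from 1 from below, so these Poisson probabilities are
uniformly exponentially small. Integrating $\partial_s(e^{-isx}P_s)$ from $0$ shows that
$\Ex|e^{isX}-P_s(X)|^2$ is exponentially small. So is $f(2s)-\Ex P_s(X)^2$. The last
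expectation is the same for $X$ as for $Z$.
\end{proof}

\bigskip

Higher frequencies require the function $T$. Write $z=x+iy$. A \emph{profile} is a
continuous function $u:\C\to\R$ that is non-increasing on $[0,\infty)$ and has the form
\[
u(z)=A+\int\log|z-t|\,d\nu(t)-\tfrac12\re z^2 ,
\]
where $A$ is a constant and $\nu$ is a symmetric probability measure on $\R$ with compact
support. For $0\le\beta<\infty$ let $g_\beta(s)=\max\{0,\ \beta/2-s^2/4\}$, and let
$g_\infty\equiv\infty$. A profile is a \emph{$(\tau,\beta)$-barrier} if
\begin{align}
d\nu(s)&\ \ge\ \frac{\tau}{2\pi}
\Big(1\{u(s)>0\}+1\{u(s)>g_\beta(s)\}\Big)\,ds \qquad\text{on }\R, \label{dens}\\
u(iy)&\ \ge\ \tau y\qquad\text{for all }y>0 . \label{axis}
\end{align}
Both conditions become weaker when $\tau$ decreases or $\beta$ increases. Define
\begin{equation}\label{Tdef}
T(\beta)=\sup\{\tau>0:\ \text{there is a $(\tau,\beta)$-barrier}\}.
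\end{equation}
A profile describes the exponential size of a polynomial times the normal density, and
$\nu$ describes the zeros of the polynomial. Condition \eqref{dens} asks for one zero per
lattice point where $u>0$, and for two where $u>g_\beta$.

Let $u_0$ be the profile with $d\nu=\pi^{-1}\sqrt{2-s^2}\,ds$ that vanishes on
$[-\sqrt2,\sqrt2]$. Then
\begin{equation}\label{semi}
u_0(iy)=\int_0^y\sqrt{2+s^2}\,ds\quad(y\ge0),\qquad
u_0(z)=\sqrt2\,|y|+O(|z|^3)\quad(z\to0).
\end{equation}
It is a $(\sqrt2,0)$-barrier, so $T\ge\sqrt2$. The Riesz measure of $|y|$ is $ds/\pi$ on
$\R$. Thus $d\nu\ge j\tau\,ds/(2\pi)$ on an open subset of $\R$ if and only if
$u-j\tau|y|/2$ is subharmonic near that set.

The following standard facts will be used.
\begin{itemize}
\item[(P1)] Let $V$ be continuous and even on $\R$, with $V(s)-\log|s|\to\infty$ as
$|s|\to\infty$. There are a constant $A$ and a symmetric probability measure $\nu$ with
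compact support in $\R$ such that $p(z)=A+\int\log|z-t|\,d\nu(t)$ is continuous on $\C$,
$p\le V$ on $\R$, and $p=V$ on $\supp\nu$ (Saff and Totik, 1997, Chapter I). By the
maximum principle, $p$ dominates every subharmonic function that is at most $V$ on $\R$
and at most $\log(1+|z|)+O(1)$ on $\C$.
\item[(P2)] A sequence of subharmonic functions $v_k$ on $\C$ that is locally uniformly
bounded above either tends to $-\infty$ locally uniformly, or has a subsequence that
converges in $L^1_{\rm loc}$ to a subharmonic $v$. Along that subsequence,
$\limsup_k\sup_Dv_k\le\sup_Dv$ for compact $D$ (H\"ormander, 1983, Theorem 4.1.9).
\item[(P3)] If $v$ is subharmonic and $s$ is real, then $v(s)=\limsup v(s')$ as $s'\to s$
along $\R$ from either side (Ransford, 1995, Section 3.8).
\end{itemize}

\begin{lemma}\label{shape}
Let $u$ be a profile, and let $\omega(z)=z-\int(z-t)^{-1}d\nu(t)$.

\noindent
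(a) For $y>0$, $u(x+iy)$ is strictly decreasing in $|x|$, and $\omega'(iy)>0$.

\noindent
(b) Suppose that $u$ is a $(\tau',\beta)$-barrier and that $\sqrt2\le\tau<\tau'$. Then
$m=\min_{y\ge0}\{u(iy)-\tau y\}$ is at least a positive number depending only on $\tau$
and $\tau'$. The minimum is attained at some $y_*>0$, and $\omega(iy_*)=i\tau$.
\end{lemma}

\begin{proof}
(a) Fix $x_0>0$. The function $u(z)-u(2x_0-\bar z)$ is harmonic in the quadrant
$\{x<x_0,\ y>0\}$ and non-negative on its boundary. At infinity it equals
$2x_0(x_0-x)+o(1)$. Hence it is non-negative throughout. It follows that
$\re\omega=-\partial_xu\ge0$ in the first quadrant. This harmonic function is not
identically zero, so it is positive there. By symmetry it vanishes on the imaginary axis,
where $\omega'$ is real, and Hopf's lemma gives $\omega'(iy)>0$.

(b) By the domination in (P1), $w=u(0)+u_0-u\ge0$. Therefore
$u(0)\ge\max_{y\ge0}\{\tau'y-u_0(iy)\}$, which is positive by \eqref{semi}. Since $u(iy)$
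increases with $y$,
\[
u(iy)\ \ge\ \max\{u(0),\tau'y\}\ \ge\ \tau y+(1-\tau/\tau')\,u(0).
\]
This bounds $m$ and shows that the minimum exists. If $w$ vanished identically, $u$ would
be positive at real points outside $\supp\nu$, contrary to \eqref{dens}. So $w$ is a
positive harmonic function in the upper half-plane, and Harnack's inequality gives
$w(iy)\ge y\,w(i)$ for $0<y\le1$. By \eqref{semi}, $u(iy)-\tau y<u(0)$ for small $y>0$.
Thus $y_*>0$. Finally, $\omega(iy)=i\,\partial_yu(iy)$.
\end{proof}

\bigskip

The next lemma produces a profile from a function with no symmetry or continuity.

\begin{lemma}\label{envelope}
Let $v$ be subharmonic on $\C$, with $v(z)\le\log(1+|z|)-\frac12\re z^2+O(1)$. For real
$s$ and $j=1,2$, consider the property
\begin{equation}\label{local}
\max\{v-j\tau|y|/2,\ m\}\ \text{ is subharmonic near $s$, for some }m<v(s).
\end{equation}
Suppose it holds with $j=1$ whenever $v(s)>0$, and with $j=2$ whenever
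$v(s)>g_\beta(s)$. Then some profile $u\ge v$ satisfies \eqref{dens}.
\end{lemma}

\begin{proof}
For real $s$ let $\psi(s)$ be the maximum of $\max\{v(s'),0\}$ over real $s'$ with
$|s'|\ge|s|$. This function is even, has compact support, and is non-increasing on
$[0,\infty)$. It is left-continuous there because $v$ is upper semicontinuous, and
right-continuous by (P3). Apply (P1) to $V(s)=s^2/2+\psi(s)$ and set
$u=p-\frac12\re z^2$. Then $u\ge v$ on $\C$, $u\le\psi$ on $\R$, and $u=\psi$ on
$\supp\nu$.

If $s\ge0$ is in $\supp\nu$, then $u(s')\le\psi(s')\le u(s)$ for all $s'>s$. On each
component of $\R\setminus\supp\nu$ the even function $u$ is concave. These two facts show
that $u$ is non-increasing on $[0,\infty)$, so it is a profile.

Suppose that $u(s_0)>0$ and $j=1$, or that $u(s_0)>g_\beta(s_0)$ and $j=2$. There is a
real $s_1$ with $|s_1|\ge|s_0|$ and $v(s_1)=\psi(s_0)$. Since
$v(s_1)\le u(s_1)\le u(s_0)\le\psi(s_0)$, we have $v(s_1)=u(s_0)$. Also
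$g_\beta(s_1)\le g_\beta(s_0)$, so \eqref{local} holds at $s_1$. As $u$ is even, assume
that $s_0s_1\ge0$. For $z$ near $s_0$, Lemma \ref{shape}(a) and the continuity of $u$ give
\[
u(z)-j\tau|y|/2\ \ge\ \max\{v(z+s_1-s_0)-j\tau|y|/2,\ m\},
\]
with equality at $s_0$. So $u-j\tau|y|/2$ satisfies the local sub-mean inequality at every
such $s_0$. It is harmonic off $\R$, and hence subharmonic near the open set of these
points. This is \eqref{dens}.
\end{proof}

\bigskip

The final value of $T$ can be computed. For $0<\kappa<1$, let $K$ and $E$ be the complete
elliptic integrals of modulus $\kappa$, and set
\begin{equation}\label{ell}
b^2=\frac{2K}{2E-(1-\kappa^2)K},\qquad a=\kappa b,\qquad
c^2=b^2\Big(1-\frac EK\Big),\qquad \tau=\frac{\pi b}{K},
\end{equation}
with $b,c>0$. Define $y_*>0$, $r_a$ and $r_b$ by
\begin{equation}\label{saddle}
\int_0^{y_*}\frac{(s^2+c^2)\,ds}{\sqrt{(s^2+a^2)(s^2+b^2)}}=\frac\tau2,\qquad
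r_a=\sqrt{y_*^2+a^2},\qquad r_b=\sqrt{y_*^2+b^2}.
\end{equation}

\begin{theorem}\label{Tfun}
The function $T$ is continuous and non-decreasing on $[0,\infty]$, with $T(0)=\sqrt2$ and
$T(\beta)>\sqrt2$ for $\beta>0$. Exactly one $\kappa$ satisfies
\begin{equation}\label{crit}
\log\frac{r_b+r_a}{r_b-r_a}=r_ar_b .
\end{equation}
For this $\kappa$, let $\tau_*$ be the value of $\tau$ in \eqref{ell}, and let
\[
\beta_*=\max\Big\{\frac{a^2}2,\ \log\frac{b+a}{b-a}-ab\Big\}.
\]
Then $T(\beta)=\tau_*$ for $\beta_*\le\beta\le\infty$.
\end{theorem}

\begin{proof}
Monotonicity has been noted. Let $\sqrt2<\tau<\tau'$, and let $\delta>0$ be the lower
bound for $m$ in Lemma \ref{shape}(b). If $u$ is a $(\tau',\beta)$-barrier, then
$u-\delta$ is a $(\tau,\max\{\beta-2\delta,0\})$-barrier. Since $\delta$ does not depend
on $\beta$, $T$ has no jumps on $[0,\infty)$.

If $u$ were a $(\tau,0)$-barrier with $\tau>\sqrt2$, then $u(0)>0$, and $u-\tau|y|$ would
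be subharmonic near $0$. But it is at most $u(0)+u_0-\tau|y|$, whose mean over small
circles about $0$ is less than $u(0)$ by \eqref{semi}. Hence $T(0)=\sqrt2$.

For $\beta>0$ put $\delta=\min\{\beta/2,1/4\}$ and
\[
v(z)=\max\{u_0(z),\ u_0(z/\sqrt2)+\delta-\tfrac14\re z^2\}.
\]
Then $v\le g_\beta$ on $\R$. Where $v(s)>0$ we have $s^2<1$, and the Riesz measure of $v$
has density $\pi^{-1}\sqrt{1-s^2/4}>3/(4\pi)$. Lemma \ref{envelope} applies with
$\tau=3/2$. The resulting profile has $u(iy)\ge\max\{u_0(iy),\delta\}$, so
$\inf_{y>0}u(iy)/y>\sqrt2$. Thus $T(\beta)>\sqrt2$.

\medskip

Now consider $\beta=\infty$. Both $K$ and $2E-(1-\kappa^2)K$ increase with $\kappa$, so
$\tau$ in \eqref{ell} decreases from $2\sqrt2$ to $0$. In the closed upper half-plane
define
\[
\omega(z)=\int_b^z\frac{\zeta^2-c^2}{R(\zeta)}\,d\zeta,\qquad
R(z)=\sqrt{(z^2-a^2)(z^2-b^2)}\sim z^2\quad(z\to\infty).
\]
Let $K'$ and $E'$ be the complementary integrals. By \eqref{ell} and Legendre's relation,
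\[
\int_0^a\frac{s^2-c^2}{|R(s)|}\,ds=b(K-E)-\frac{c^2K}{b}=0,\qquad
\int_a^b\frac{s^2-c^2}{|R(s)|}\,ds=bE'-\frac{c^2K'}b=\frac\tau2 ,
\]
and $(a^2+b^2)/2-c^2=1$. In particular $c<a$. It follows that $\omega$ is positive on
$(b,\infty)$, and moves up the imaginary axis from $0$ to $i\tau/2$ as $s$ goes from $b$
to $a$. On $[0,a]$,
\[
\omega(s)=\frac{i\tau}2+\int_0^s\frac{c^2-t^2}{|R(t)|}\,dt ,
\]
and the integral is non-negative. Also $\omega(-\bar z)=-\overline{\omega(z)}$. By
reflection, $\omega$ extends to an odd analytic function off $[-b,b]$, with
$\omega(z)=z-1/z+O(z^{-3})$. Cauchy's formula gives
$\omega(z)=z-\int(z-t)^{-1}d\nu_\tau(t)$, where $d\nu_\tau=\pi^{-1}\im\omega\,ds$ is a
probability measure on $[-b,b]$. Its density is at most $\tau/(2\pi)$, with equality on
$[-a,a]$. Hence
\[
u_\tau(z)=-\re\int_b^z\omega(\zeta)\,d\zeta
\]
is a profile. On $\R$ it is positive for $|s|<a$, zero for $a\le|s|\le b$, and negative
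for $|s|>b$. It satisfies \eqref{dens} with $\beta=\infty$.

It is the largest such profile. Indeed, let $u$ be another. At points of $[-b,b]$ where
$u>u_\tau$ we have $u>0$, so that $\nu\ge\nu_\tau$ nearby. Thus $\max\{u-u_\tau,0\}$ is
subharmonic on $\C$. It is bounded, and therefore constant. A positive constant would make
$u$ positive at real points outside $\supp\nu=[-b,b]$, contrary to \eqref{dens}.

So a $(\tau,\infty)$-barrier exists if and only if
$m(\tau)=\min_{y\ge0}\{u_\tau(iy)-\tau y\}$ is non-negative. The minimum is attained where
$\omega(iy)=i\tau$, that is, at the point $y_*$ of \eqref{saddle}. An antiderivative of
$z\omega'(z)$ is $R(z)/2+\log(\sqrt{z^2-a^2}+\sqrt{z^2-b^2})$. Integration by parts gives
\[
2m(\tau)=\log\frac{r_b+r_a}{r_b-r_a}-r_ar_b,\qquad
2u_\tau(0)=\log\frac{b+a}{b-a}-ab .
\]
By maximality $u_\tau$ is non-increasing in $\tau$. Since $y_*>0$, the continuous function
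$m$ is strictly decreasing. We have $m(\sqrt2)\ge0$. As $\tau\uparrow2\sqrt2$,
$u_\tau(i)\to u_0(i)<\sqrt3$, so $m$ becomes negative. Hence \eqref{crit} has exactly one
solution, and $T(\infty)=\tau_*$.

Finally, $(c^2-s^2)/|R(s)|$ decreases on $[0,a)$. The derivative $s-2\re\omega(s)$ of
$2u_{\tau_*}(s)+s^2/2$ is therefore convex there, and it vanishes at $0$. So the maximum
of $2u_{\tau_*}(s)+s^2/2$ on $[0,a]$ is attained at an endpoint and equals $\beta_*$. For
$\beta\ge\beta_*$ this gives $u_{\tau_*}\le g_\beta$ on $\R$, and $u_{\tau_*}$ is a
$(\tau_*,\beta)$-barrier.
\end{proof}

\bigskip

Solving \eqref{crit} numerically gives $\kappa^2\approx0.935$ and
\[
\tau_*\approx1.900,\qquad \eta_*\equiv2\pi/\tau_*\approx3.308,\qquad \beta_*\approx1.35 .
\]
These decimal values are not used in any proof.

The next two theorems show that $T$ governs how close to a lattice a member of $\F_k$ can
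be. In both, $k\to\infty$ along any sequence of integers, $\tau_k\to\tau\in(0,\infty)$,
and the $\alpha_k$ are arbitrary real numbers. It is convenient to work with $X/\sqrt k$.
Let $\gamma_k(s)=\sqrt{k/(2\pi)}\,e^{-ks^2/2}$ be the density of $Z/\sqrt k$, and let
\[
\chi_k(s)=1-\cos(k\tau_ks-\alpha_k),\qquad e_k(z)=e^{i(k\tau_kz-\alpha_k)} .
\]
The zeros of $\chi_k$ form a lattice $\Lambda_k$ of span $\rho=2\pi/(k\tau_k)$. For a real
polynomial $Q$ put
\[
S(Q)=\rho\sum_{s\in\Lambda_k}Q(s)\gamma_k(s),\qquad I(Q)=\int Q(s)\gamma_k(s)\,ds .
\]
Poisson summation gives $S(Q)=\sum_{n\in\Z}\int Q\gamma_ke_k^n$. Moving the integrals with
$n\ge1$ to a horizontal line and summing, we obtain, for every $y>0$,
\begin{equation}\label{alias}
S(Q)-I(Q)=2\re\int_{\R+iy}Q(z)\gamma_k(z)\,\frac{e_k(z)}{1-e_k(z)}\,dz .
\end{equation}

\begin{theorem}\label{exist}
Let $0\le\beta\le\infty$ and $\tau>T(\beta)$. For all large $k$, some member of $\F_k$
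with finitely many mass points satisfies $\Ex\chi_k(X/\sqrt k)\le e^{-k\beta}$. For
$\beta=\infty$ this means that $X/\sqrt k$ lies on $\Lambda_k$.
\end{theorem}

\begin{proof}
Suppose that this fails along a subsequence. A $(\tau,\beta)$-barrier will be constructed,
which contradicts \eqref{Tdef}.

Let $\beta<\infty$. The vector $(I(1),I(s),\dots,I(s^k),e^{-k\beta})$ is not in the convex
cone generated by $(0,\dots,0,1)$ and the vectors $(1,s,\dots,s^k,\chi_k(s))$, $s\in\R$.
By separation there are a polynomial $Q$ of degree at most $k$ and a number $\lambda\ge0$,
not both zero, with $Q+\lambda\chi_k\ge0$ on $\R$ and $I(Q)+\lambda e^{-k\beta}\le0$. The
value $\lambda=0$ would force $Q=0$, so take $\lambda=1$. Then divide $Q$ by
$S(Q)+e^{-k\beta}$. For $\beta=\infty$, separation from the cone generated by the vectors
$(1,s,\dots,s^k)$, $s\in\Lambda_k$, gives $Q\ne0$ with $Q\ge0$ on $\Lambda_k$ and
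$I(Q)\le0$. Divide this $Q$ by $S(Q)$. In either case the result, $Q_k$, satisfies
\begin{gather}
Q_k\ge0\ \text{ on }\Lambda_k,\qquad S(Q_k)\le1,\qquad S(Q_k)-I(Q_k)\ge1, \label{dual}\\
Q_k+e^{k\beta}\chi_k\ge0\ \text{ on }\R\quad\text{if }\beta<\infty . \label{dual2}
\end{gather}

Let $f_k(z)=Q_k(z)e^{-kz^2/2}$ and $v_k=k^{-1}\log|f_k|$. By \eqref{dual},
$0\le f_k\le C\sqrt k$ on $\Lambda_k$, where $C$ denotes constants independent of $k$.
Interpolate $Q_k$ at $k+1$ consecutive lattice points in a fixed bounded interval. The
reciprocals of the denominators in Lagrange's formula have absolute sum
$2^k/(\rho^kk!)\le C^k$, so
\begin{equation}\label{growth}
v_k(z)\le C+\log(1+|z|)-\tfrac12\re z^2 .
\end{equation}
For fixed $y>0$, \eqref{growth} shows that the part $|x|>L$ of the integral in
\eqref{alias} tends to zero if $L$ is large enough. So \eqref{dual} implies
\[
\liminf_k\ \max_{|x|\le L}v_k(x+iy)\ \ge\ \tau y .
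\]
By (P2), a subsequence of the $v_k$ converges in $L^1_{\rm loc}$ to a subharmonic $v$ that
obeys \eqref{growth} and
\begin{equation}\label{high}
\sup_xv(x+iy)\ge\tau y\qquad(y>0).
\end{equation}
Suppose that $v$ satisfies the hypotheses of Lemma \ref{envelope}. The profile $u\ge v$
given there satisfies \eqref{dens}, and it satisfies \eqref{axis} by \eqref{high} and
Lemma \ref{shape}(a). So it remains to verify \eqref{local}.

\medskip

Fix a real $s_1$ and write $M=v(s_1)$. Assume that $M>0$ and $j=1$, or that
$M>g_\beta(s_1)$ and $j=2$. We claim that there are a disc $D$ about $s_1$ and a number
$m_0<M$ such that, for large $k$,
\begin{equation}\label{jets}
|f_k^{(l)}(s)|\le e^{km_0}\qquad(s\in\Lambda_k\cap D,\ \ 0\le l<j).
\end{equation}
For $l=0$ any $m_0>0$ will do. If $j=2$, then $\beta<\infty$, and there is $M'$ with
$\max\{M,\ \beta-s_1^2/2\}<M'<2M$. The function
\[
H(s)=f_k(s)+e^{k\beta}\chi_k(s)e^{-ks^2/2}
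\]
is non-negative by \eqref{dual2}. On $\Lambda_k$ we have $H=f_k$ and $H'=f_k'$. Upper
semicontinuity of $v$, (P2) and Cauchy's estimates give $|H''|\le e^{kM'}$ on a fixed
interval about $s_1$, for large $k$. At lattice points of a smaller interval, Taylor's
formula with step $d=e^{-kM'/2}$ yields
\[
0\le H(s)-|H'(s)|\,d+\tfrac12 .
\]
Hence $|f_k'(s)|\le C\sqrt k\,e^{kM'/2}$, and \eqref{jets} holds for any $m_0$ in
$(M'/2,M)$.

Let $\sigma_k(z)=\sin((k\tau_kz-\alpha_k)/2)$. Subtract from $f_k/\sigma_k^j$ its
principal parts at the $O(k)$ points of $\Lambda_k\cap D$, and call the result $G_k$. It
is analytic in $D$, and by \eqref{jets}
\[
|G_k-f_k/\sigma_k^j|\le Ce^{km_0}(1+y^{-2}).
\]
Fix $m\in(m_0,M)$. The function $w_k=\max\{k^{-1}\log|G_k|,\ m\}$ is subharmonic in $D$.
Off the real axis, $k^{-1}\log|\sigma_k|\to\tau|y|/2$ locally uniformly, so
\[
w_k-\max\{v_k-j\tau|y|/2,\ m\}\to0
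\]
locally uniformly in $D\setminus\R$. Also $|\sigma_k|\ge|y|$ for large $k$, which gives
the integrable bounds $m\le w_k\le C+\log(1+y^{-2})$. Therefore $w_k$ converges in
$L^1(D)$ to $w=\max\{v-j\tau|y|/2,\ m\}$, and $w$ equals a subharmonic function
$\tilde w$ almost everywhere. The functions $w+j\tau|y|/2$ and $\tilde w+j\tau|y|/2$ are
both subharmonic, so they agree everywhere. This proves \eqref{local}.
\end{proof}

\bigskip

Conversely, a barrier can be turned into a polynomial inequality.

\begin{theorem}\label{nonexist}
Let $0<\beta<\infty$ and $\tau<T(\beta)$. For all large $k$, every member of $\F_k$
satisfies $\Ex\chi_k(X/\sqrt k)\ge e^{-k\beta}$.
\end{theorem}

\begin{proof}
If $\tau<\sqrt2$, the expectation tends to 1 uniformly, by Lemma \ref{low}. Otherwise take
a $(\tau',\beta)$-barrier $u$ with $\tau'>\tau$. Let $m$ and $y_*$ be as in Lemma
\ref{shape}(b), and put $\delta=m/3$. The set $J_1=\{s\in\R:u(s)\ge\delta\}$ is a compact
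interval of positive length. By compactness there is a finite union $J_2$ of closed
intervals, possibly empty, with
\[
\{s:u(s)\ge g_\beta(s)+\delta\}\ \subset\ J_2\ \subset\ J_1\cap\{s:u(s)>g_\beta(s)\}.
\]

Split $\Lambda_k$ into disjoint pairs $s_-<s_+$ of adjacent points, and call $[s_-,s_+]$ a
cell. To each cell that meets $J_1$ assign the factor
\[
\begin{array}{ll}
(z-s_-)^2(z-s_+)^2 &\text{if the cell meets }J_2,\\[3pt]
(z-s_--d)(z-s_++d),\quad d=\rho\,e^{-ku(s_-)}, &\text{otherwise.}
\end{array}
\]
Here $d<\rho/2$ for large $k$. The counting measure of all these zeros, divided by $k$,
converges weakly to $(\tau/2\pi)(1_{J_1}+1_{J_2})\,ds$. By \eqref{dens} for $\tau'$,
subtracting this limit from $\nu$ leaves a non-zero positive measure. Place double zeros
at equally spaced quantiles of that measure, so as to bring the total number of zeros to
$k-2$ or $k-3$. Let $P_k$ be the polynomial with all these zeros and with leading
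coefficient $e^{kA}$, where $A$ is the constant in $u$.

The zeros of $P_k$ lie in a fixed interval, and their counting measure, divided by $k$,
converges weakly to $\nu$. Hence $|P_k(z)|\le C^k(1+|z|)^k$, and
$k^{-1}\log|P_k(z)e^{-kz^2/2}|\to u(z)$ locally uniformly off $\R$. The kernel
$\log|s-t|$ is upper semicontinuous and $u$ is continuous. So, uniformly on bounded real
sets,
\begin{equation}\label{descent}
|P_k(s)|e^{-ks^2/2}\le e^{k(u(s)+o(1))},\qquad
|P_k(s)|e^{-ks^2/2}\le|s-\zeta|\,e^{k(u(s)+o(1))} .
\end{equation}
The second bound is uniform over the zeros $\zeta$ of $P_k$, because deleting one zero
does not change the weak limit. Put
\[
Q_k(z)=\big(\cos\theta+(z/y_*)\sin\theta\big)^2P_k(z),
\]
where the real number $\theta$ will be chosen below. The degree of $Q_k$ is at most $k$.

At the endpoints of the cells that were assigned a factor, the second bound in
\eqref{descent} gives $|P_k(s)|e^{-ks^2/2}\le e^{o(k)}$. All other lattice points have
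$u(s)<\delta$. Distant points are negligible, by the bound $C^k(1+|z|)^k$. Thus
\begin{equation}\label{sum}
|S(Q_k)|\le e^{k(\delta+o(1))} .
\end{equation}

Next, $P_k(s)$ can be negative only if $s_-+d<s<s_+-d$ for a cell that meets $J_1$ and
misses $J_2$. Such a cell contains a point $s'$ with
$\delta\le u(s')<g_\beta(s')+\delta$. There $g_\beta(s')>0$, and so
$2u(s')+s'^2/2<\beta+2\delta$. Let $r\ge d$ be the distance from $s$ to $\Lambda_k$. Some
zero of $P_k$ is within $r$ of $s$, and $r\le r^2/d$. By \eqref{descent},
\[
|P_k(s)|\le r^2\exp\{k(2u(s)+s^2/2+o(1))\}\le r^2e^{k(\beta+2\delta+o(1))} .
\]
Since $\chi_k(s)\ge8r^2/\rho^2$, it follows that
\begin{equation}\label{minor}
Q_k\ \ge\ -e^{k(\beta+2\delta+o(1))}\,\chi_k\qquad\text{on }\R .
\end{equation}
Both \eqref{sum} and \eqref{minor} are uniform in $\theta$.

\medskip

It remains to evaluate \eqref{alias}. In the upper half-plane write
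$P_k(z)e^{-kz^2/2}e_k(z)=e^{k\Psi_k(z)}$, with $\Psi_k$ analytic. Locally uniformly,
\[
\re\Psi_k\to u-\tau y,\qquad \Psi_k'\to i\tau-\omega .
\]
By Lemma \ref{shape}, the second limit has a simple zero at $iy_*$, and
$\lambda=\omega'(iy_*)>0$. By Hurwitz's theorem, $\Psi_k'(z_k)=0$ for some $z_k\to iy_*$.
Take the line of integration through $z_k$. For small fixed $\epsilon>0$ and large $k$,
\[
\re\{\Psi_k(z_k+x)-\Psi_k(z_k)\}\le-\lambda x^2/4\qquad(|x|\le\epsilon),
\]
and $k\{\Psi_k(z_k+\xi/\sqrt k)-\Psi_k(z_k)\}\to-\lambda\xi^2/2$ for each real $\xi$. The
part $|x|>\epsilon$ is exponentially smaller than $|e^{k\Psi_k(z_k)}|$, by Lemma
\ref{shape}(a) for bounded $x$ and by the growth bound on $P_k$ for large $x$. Also
$e_k\to0$ uniformly on the line. Dominated convergence now gives, uniformly in $\theta$,
\[
S(Q_k)-I(Q_k)=2\re\Big\{e^{k\Psi_k(z_k)}\big(\lambda^{-1/2}e^{2i\theta}+o(1)\big)\Big\}.
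\]
Choose $\theta=\theta_k$ to make $e^{k\Psi_k(z_k)+2i\theta}$ positive. Since
$\re\Psi_k(z_k)\to m>\delta$, \eqref{sum} shows that $I(Q_k)=-e^{k(m+o(1))}$.

For any member of $\F_k$ we have $\Ex Q_k(X/\sqrt k)=I(Q_k)$. Taking expectations in
\eqref{minor} gives $\Ex\chi_k(X/\sqrt k)\ge e^{k(-\beta+\delta+o(1))}$.
\end{proof}

\bigskip

The two main results now follow. The first concerns lattice domains.

\begin{theorem}\label{lattice}
Let $\eta_*=2\pi/\tau_*$ and $0<\epsilon<\eta_*$. The following hold for all large $k$,
for every real $x_0$.

\noindent
(a) If $0<h\le(\eta_*-\epsilon)/\sqrt k$, then some distribution on finitely many points
of $x_0+h\Z$ matches $k$ normal moments.

\noindent
(b) If $h\ge(\eta_*+\epsilon)/\sqrt k$, then no distribution on $x_0+h\Z$ matches $k$
normal moments.
\end{theorem}

\begin{proof}
In (a), pass to a sublattice so that $h\sqrt k\ge(\eta_*-\epsilon)/2$. In (b), refine the
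lattice so that $h\sqrt k\le2(\eta_*+\epsilon)$. If either statement failed for infinitely
many $k$, then $\tau_k=2\pi/(h\sqrt k)$ would have a finite positive limit $\tau$ along a
subsequence. In (a), $\tau>\tau_*=T(\infty)$, contrary to Theorem \ref{exist}. In (b),
$\tau<\tau_*=T(\beta_*)$, contrary to Theorem \ref{nonexist}.
\end{proof}

\bigskip

By taking products and marginals, the same threshold holds in every dimension $n$ for
distributions on $h\Z^n$ that match the standard normal moments of total degree at most
$k$. The transition is also abrupt. Fix $\tau>0$ and let $k$ be large. The infimum of
$1-|f(\tau\sqrt k)|$ over the characteristic functions of $\F_k$ is at least
$e^{-k\beta_*}$ if $\tau<\tau_*$, and is zero if $\tau>\tau_*$.

The result for sample means needs the sharp form of the smoothing inequality (Prawitz,
1972; Vaaler, 1985). There is an absolute constant $C$ such that, for any c.d.f.\ $G$ with
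characteristic function $\hat G$ and any $L>0$,
\begin{equation}\label{smooth}
\sup_x|G(x)-\Phi(x)|\ \le\ \frac{\sqrt{\pi/2}}{L}
+C\int_0^L\big|\hat G(t)-e^{-t^2/2}\big|\,\frac{dt}t .
\end{equation}

\begin{theorem}\label{means}
With $T$ defined by \eqref{Tdef},
\[
\lim_{k\to\infty}\ \sup_{N\ge1}\
\left|\sqrt{kN}\,\Delta(k,N)-\frac{\sqrt{\pi/2}}{T(k^{-1}\log N)}\right|=0 .
\]
The same holds if the observations are required to have a common distribution with
finitely many mass points. In particular, as $k\to\infty$, $\sqrt{kN}\,\Delta(k,N)$ tends
to $\sqrt\pi/2$ if and only if $\log N=o(k)$, and it tends to $\eta_*/\sqrt{8\pi}$ if
$N\ge e^{\beta_*k}$.
\end{theorem}

\begin{proof}
Since $T$ is continuous on $[0,\infty]$, it suffices to take a sequence with $k\to\infty$
and $k^{-1}\log N\to\beta\in[0,\infty]$, and to show that
$\sqrt{kN}\,\Delta(k,N)\to\sqrt{\pi/2}/T(\beta)$.

For the upper bound fix $1<\tau<T(\beta)$, and let $f_i$ be the characteristic function of
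$X_i$. By \eqref{smooth} with $L=\tau\sqrt{kN}$, it is enough to show that
\begin{equation}\label{goal}
\int_0^{\tau\sqrt k}\Big|\prod_{i=1}^Nf_i(t)-e^{-Nt^2/2}\Big|\,\frac{dt}t
=o\big((kN)^{-1/2}\big),
\end{equation}
uniformly over $\F_k$. Below, $\delta_k$ denotes quantities that are exponentially small
in $k$.

For $t\le1$, Taylor's formula at the largest even order not exceeding $k$ gives
$|f_i(t)-e^{-t^2/2}|\le\delta_kt^4$, and hence $|f_i(t)|\le e^{-t^2/4}$. The integrand is
at most $N\delta_kt^3e^{-(N-1)t^2/4}$, and this range contributes $O(\delta_k/N)$.

Let $\tau_0=\tau$ if $\beta=0$, and $\tau_0=1$ otherwise, so that $\tau_0<\sqrt2$. For
$1\le t\le\tau_0\sqrt k$, Lemma \ref{low} bounds the integrand by
$N\delta_k(2/3)^{N-1}/t$. This range is also negligible, and \eqref{goal} follows when
$\beta=0$.

If $\beta>0$, choose a finite $\beta'\in(0,\beta)$ with $\tau<T(\beta')$. Theorem
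\ref{nonexist} allows arbitrary phases $\alpha_k$. By compactness of $[1,\tau]$, it gives
$|f_i(t)|\le1-e^{-k\beta'}$ for all $t$ in $[\sqrt k,\tau\sqrt k]$, once $k$ is large.
Eventually $Ne^{-k\beta'}\ge N^\lambda$ for some $\lambda>0$. The remaining range thus
contributes $O(e^{-N^\lambda}+e^{-N/2})$. As $k=O(\log N)$ in this case, \eqref{goal} is
proved.

\medskip

For the lower bound fix $\tau>T(\beta)$. If $\beta<\infty$, choose $\beta'>\beta$ with
$\tau>T(\beta')$. If $\beta=\infty$, take $\beta'=\infty$. Theorem \ref{exist} provides a
member of $\F_k$ with finitely many mass points and $|f(\tau\sqrt k)|\ge1-e^{-k\beta'}$.
Let $W$ be the standardized mean of $N$ independent copies, and let $L=\tau\sqrt{kN}$.
Then
\[
|\Ex e^{iLW}|\ \ge\ 1-Ne^{-k\beta'}\ \to\ 1 .
\]
So there is a lattice of span $h=2\pi/L\to0$ such that, for fixed $\epsilon\in(0,1/2)$,
the probability that $W$ is farther than $\epsilon h$ from the lattice tends to zero.

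Eventually $[-\epsilon,\epsilon]$ contains at least $\epsilon/h$ intervals between adjacent
lattice points. For one of them, the open middle part of length $(1-2\epsilon)h$ has
probability $o(h)$ under $W$. Its normal probability is at least
$(1-2\epsilon)h\,\Phi'(\epsilon)$. Two distributions differ on an interval by at most twice
the largest difference in their c.d.f.'s. Hence
\[
\liminf\ \sqrt{kN}\,\Delta(k,N)\ \ge\ (1-2\epsilon)\,\Phi'(\epsilon)\,\pi/\tau .
\]
Let $\epsilon\downarrow0$ and $\tau\downarrow T(\beta)$. The two special cases follow from
Theorem \ref{Tfun}.
\end{proof}

\bigskip

Thus the constant $\sqrt\pi/2$ of the Hermite solution for one observation remains the
worst-case constant for every sample size that is subexponential in $k$, and for no
larger order of sample size. On $(0,\beta_*)$ the function $T$ is characterized by
\eqref{Tdef} but has not been given a closed form, and the compactness argument provides
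no rate for the $o(1)$ in \eqref{main}.

\bigskip

\end{document}
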